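# SHARP IMPROVEMENT GUARANTEES FOR TRACKING BATCH-NORMALIZED TARGETS AT EVERY STEP SIZE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Many policy optimization methods build an improved target policy and fit it on states visited by the old policy. The Follow-the-Improvement (FIRL) theorem certifies such updates when the target's $\chi^2$ divergence is at most $\epsilon^2$ at every state and $\gamma(1+\epsilon^2)<1$. Implementations normalize advantages over a batch instead, and we show that the FIRL inequality can then fail for every value of its constant. We prove a guarantee that covers *both normalizations and every step size*, and that contains the FIRL theorem as a special case. It allows the divergence at a state to reach $\epsilon^2$ plus $\nu$ times the target's expected advantage there. For returns in $[0,B]$, the return lost to imperfect fitting vanishes at least as fast as $\text{loss}^{1/\beta}$, where $\beta\ge2$ is the smallest number satisfying $\frac{\nu B}{\beta}+\frac{\gamma\epsilon^2}{(1-\gamma)(\beta-1)}\le1$. No larger exponent holds uniformly in the discount. For batch-normalized targets, the learned policy keeps a fraction $1-\delta$ of the target's gain, up to a penalty *linear* in the loss whose coefficient $e^\beta\delta^{1-\beta}$ is optimal within a factor $e\beta$. We also certify the clipped-linear update with an *inexact critic*, using only averages over the behavior distribution.

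## 1 INTRODUCTION

On-policy reinforcement learning alternates between collecting data with a behavior policy $\pi_0$ and training a new policy $\pi_\theta$ on that data (Schulman et al., 2015; 2017). Training often amounts to fitting a target $\pi^\star$ that favors actions with high advantage (Abdolmaleki et al., 2018; Peng et al., 2019; Ao et al., 2026). The fit is measured on states that $\pi_0$ visits, while its errors matter on states that $\pi^\star$ visits. Two lines of work control this shift without assuming coverage.

The first, *minorization*, bounds the return from below by a weighted log-likelihood (Le Roux, 2016; Vaswani et al., 2022). For the target $(1+\nu A_{\pi_0})\pi_0$ and the Kullback–Leibler (KL) loss, any decrease of the loss then improves the return. This requires $\nu B\le1$, where $B$ is the range of the return.

The second, *per-state trust regions*, underlies the FIRL framework (Anonymous, 2027). Its main theorem covers many targets and losses. It requires $\chi^2(\pi^\star\|\pi_0)\le\epsilon^2$ at every state and $\gamma(1+\epsilon^2)<1$. Its authors list three remaining differences from practice: implementations use batch statistics, they replace the certified loss weights, and they estimate advantages.

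We address these differences by letting the trust region at a state grow with the gain at that state. Batch-normalized targets behave in this way automatically. Since the total gain is at most $B$, the total movement is controlled even when individual states move far.

Our contributions are:

- **A guarantee at every step size.** Theorem 1 weakens FIRL's normalization assumption and removes its step-size condition. It recovers the FIRL bound with the same constant.
- **Penalties linear in the loss.** For batch-normalized targets, giving up a fixed fraction of the gain leaves a penalty linear in the loss. This includes the KL and squared-error losses, without a square root.
- **Inexact critics.** Corollary 2 bounds the improvement of the clipped-linear update by its estimated gain, fitting error and critic error, all under $\pi_0$.
- **Matching lower bounds.** Theorem 2 shows that the exponent is optimal and that the linear coefficient is optimal within a factor $e\beta$.

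## 2 PRELIMINARIES

**Markov decision processes.** States and actions are countable, and transitions may be stochastic. We treat two settings. In the *discounted* setting, $\gamma\in(0,1)$, $H=1/(1-\gamma)$, and rewards are shifted to lie in $[0,(1-\gamma)B]$. In the *finite-horizon* setting, there are $H$ steps, the total reward lies in $[0,B]$, and the state records the time and the reward collected so far.

We view both as episodes of length $\tau$ with one final payoff $R\in[0,B]$. A discounted episode ends after each step independently with probability $1-\gamma$, and pays the last reward divided by $1-\gamma$. A finite-horizon episode pays its total reward at $\tau=H$. Expected returns and advantages are unchanged, and $\mathbb E\tau=H$.

**Value functions.** Let $V_\pi(s)=\mathbb E^\pi[R\mid s]\in[0,B]$, with $V_\pi(s_\tau)=R$ at the terminal state. Let $Q_\pi(s,a)=\mathbb E[V_\pi(s')\mid s,a]$ and $A_\pi=Q_\pi-V_\pi$. The subscripts $0,\star,\theta$ refer to $\pi_0,\pi^\star,\pi_\theta$. We write $\sigma(s)^2=\mathbb E_{a\sim\pi_0}[A_0^2]$.

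**Policy performance.** The return is $\eta(\pi)=\mathbb E^\pi R$, and $d_\pi$ is the normalized state occupancy. For a process $f_t$ we abbreviate

$$\langle f\rangle=\mathbb E^{\pi_0}\sum_{t<\tau}f_t ,$$

so that $\langle f\rangle=H\,\mathbb E_{d_{\pi_0}}[f]$ for a function of the state. Let $\rho^\star=\pi^\star/\pi_0$, $\rho_t=\rho^\star(s_t,a_t)$ and $W_t=\prod_{j<t}\rho_j$. The performance difference lemma (Kakade & Langford, 2002) states that, for every policy $\pi$,

$$\eta(\pi^\star)-\eta(\pi)=\big\langle W\,\mathbb E_{a\sim\pi^\star}[A_\pi]\big\rangle. \tag{1}$$

## 3 TRACKING WITH GAIN-DEPENDENT TRUST REGIONS

### 3.1 OVERVIEW

The FIRL analysis bounds the second moment of $W$, which can be infinite for our targets (Section 3.2). We instead cap the weight at a level $M$ and pay for the mass that the cap removes (Section 3.3). The main step bounds this mass with a potential that depends jointly on the weight and on $V_0$. The resulting guarantee (Section 3.4) applies to standard targets (Section 3.5) and extends to estimated advantages (Section 3.6).

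### 3.2 GENERAL TARGET POLICY

For a target policy $\pi^\star\ll\pi_0$, define the local gain and local divergence

$$G(s)=\mathbb E_{a\sim\pi^\star}[A_0(s,a)],\qquad \chi(s)^2=\mathbb E_{a\sim\pi_0}[(\rho^\star-1)^2].$$

**Assumption 1** (Gain-dependent trust region)**.** *There are $\nu,\epsilon\ge0$ such that, at every state,*

$$G(s)\ge0,\qquad \chi(s)^2\le\nu\,G(s)+\epsilon^2. \tag{2}$$

*In the finite-horizon setting we take $\epsilon=0$.*

The case $\nu=0$ is exactly FIRL's class of admissible targets. Batch-normalized clipped-linear targets satisfy (2) with $\epsilon=0$. We put

$$\Delta=\eta(\pi^\star)-\eta(\pi_0)=\langle WG\rangle,\qquad K=\nu\Delta+H\epsilon^2,\qquad \kappa=(H-1)\epsilon^2 .$$

Here $\Delta$ is the target's gain and $K$ bounds its total divergence $\langle W\chi^2\rangle$. FIRL's step-size condition is $\kappa<1$.

We call $\beta$ an *admissible exponent* if

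$$\beta\ge2\qquad\text{and}\qquad \zeta:=1-\frac{\nu B}{\beta}-\frac{\kappa}{\beta-1}\ \ge\ 0. \tag{3}$$

Every sufficiently large $\beta$ is admissible, so (3) places no restriction on the target. The smallest admissible exponent $\beta_\star$ equals $\max\{2,\nu B\}$ when $\epsilon=0$, and $\max\{2,1+\kappa\}$ when $\nu=0$.

### 3.3 TRACKING LOSS

**Certified losses.** Let $D(s)=\mathbb E_{a\sim\pi^\star}[A_\theta(s,a)]$. A loss $\mathcal L\ge0$ is *certified* with constant $C_{\mathcal L}\ge0$ if $D(s)\le C_{\mathcal L}\mathcal L(s)$ at every state. FIRL's hinge and total variation (TV) losses are certified, as are the square roots of its squared-error and KL losses (Anonymous, 2027, Appendix A.2).

**Hellinger losses.** We also use

$$h(s)^2=\sum_a\big(\sqrt{\pi^\star}-\sqrt{\pi_\theta}\big)^2,\qquad \mathcal L_A(s)=\sum_a\sqrt{\pi_0}\,|A_0|\,\big|\sqrt{\pi^\star}-\sqrt{\pi_\theta}\big|\ \le\ \sigma(s)h(s).$$

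The loss $h^2$ is at most each of $\mathrm{KL}(\pi^\star\|\pi_\theta)$, $\sum_a(\pi_\theta-\pi^\star)^2/\pi^\star$ and $\sum_a|\pi_\theta-\pi^\star|$. If $\rho^\star\ge1/4$, then $\mathcal L_A\le2\sum_a|A_0||\pi_\theta-\pi^\star|$, twice the advantage-weighted TV loss used in practice. Neither loss involves $A_\theta$.

**Bounding the performance gap.** Given a cap $M\ge1$, define

$$w_0=1,\qquad w_{t+1}=\min\{M,\,w_t\rho_t\},\qquad o_t=(w_t\rho_t-M)_+ .$$

We call $T=\langle o\rangle$ the *overflow*. Recursive truncation of this kind is used for off-policy traces (Munos et al., 2016; Daley et al., 2023). Here it serves only in the analysis.

**Lemma 1** (Gap bound with capped weights)**.** *For every policy $\pi_\theta$,*

$$\eta(\pi^\star)-\eta(\pi_\theta)\le\langle wD\rangle+BT.$$

### 3.4 GUARANTEE FROM THE TRACKING LOSS

**Theorem 1** (Improvement at every step size)**.** *Let Assumption 1 hold, let $\pi_\theta$ be any policy, and let $\mathcal L$ be a certified loss. Let $\beta$ be admissible, $\delta\in(0,1]$ and $M=e^\beta\delta^{1-\beta}$.*

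*(a) We have*

$$\eta(\pi_\theta)-\eta(\pi_0)\ \ge\ \Delta-\frac{\delta BK}{\beta}-M\,C_{\mathcal L}\langle\mathcal L\rangle. \tag{4}$$

*(b) If $\zeta>0$, then*

$$\eta(\pi_\theta)-\eta(\pi_0)\ \ge\ \Delta-\frac{\delta BK}{\beta}-4\langle\mathcal L_A\rangle-\frac{100\beta^2}{\zeta}MB\,\langle h^2\rangle. \tag{5}$$

*(c) In the discounted setting, if $\nu B/2+\kappa<1$, then*

$$(1-\gamma)\big(\eta(\pi_\theta)-\eta(\pi_0)\big)\ \ge\ (1-\gamma)\Delta-C_{\mathcal L}\Big(\mathbb E_{d_{\pi_0}}[\mathcal L]+C\sqrt{\mathbb E_{d_{\pi_0}}[\mathcal L^2]}\Big), \tag{6}$$

*where $C^2=\gamma K/(1-\nu B/2-\kappa)$.*

The proof is in Appendix A.3. At $\nu=0$ we have $C^2=\gamma\epsilon^2/(1-\gamma(1+\epsilon^2))$, and (c) is Theorem 1 of FIRL. Parts (a) and (b) also apply beyond the threshold in (c).

**Corollary 1** (Single-loss bounds)**.** *In the setting of Theorem 1, let $\ell=C_{\mathcal L}\langle\mathcal L\rangle$ and $S=BK/\beta$. Then*

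$$\eta(\pi^\star)-\eta(\pi_\theta)\le2\max\big\{e\,S^{1-1/\beta}\ell^{1/\beta},\ e^\beta\ell\big\}. \tag{7}$$

*If $\epsilon=0$, then for every $\delta\in(0,1]$,*

$$\eta(\pi_\theta)-\eta(\pi_0)\ \ge\ (1-\delta)\Delta-e^\beta\delta^{1-\beta}\,\ell. \tag{8}$$

By (8), improvement is guaranteed once the loss falls below a fixed multiple of the gain, however small the gain is.

**Comparison with existing bounds.** First, part (b) adds to the FIRL bound within FIRL's own range. Let $\nu=0$, $\kappa<1$ and $\gamma\ge1/2$. Take $\beta=2$ and $\delta^2=\langle h^2\rangle/(1-\kappa)$, or use the trivial gap bound $B$ if this exceeds one. Since $\langle\sigma^2\rangle\le B^2/4$ by (19) below,

$$\eta(\pi^\star)-\eta(\pi_\theta)=O\Big(B\sqrt{H\,\mathbb E_{d_{\pi_0}}[\mathrm{KL}]/(1-\kappa)}\Big).$$

FIRL's penalty for the KL loss has order $\bar AH\sqrt{\mathbb E_{d_{\pi_0}}[\mathrm{KL}]/(1-\kappa)}$, where $\bar A$ is the largest half-span of $A_\theta$. We gain a factor of order $\sqrt H$ when $\bar A$ is of order $B$. Foster et al. (2024) obtain a similar saving in imitation learning, where the data come from the target itself.

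Second, for the unclipped linear target with $\nu B\le1$, Proposition 3 of Vaswani et al. (2022) can be written as

$$\nu\big(\eta(\pi_\theta)-\eta(\pi_0)\big)\ge\big\langle\mathrm{KL}(\pi^\star\|\pi_0)-\mathrm{KL}(\pi^\star\|\pi_\theta)\big\rangle .$$

This has better constants than ours in its range. Vaswani et al. (2023) add critic error, also for small steps. Our linear penalties hold for every $\nu$, for clipped targets, and for other losses. The fitting guarantees of Ao et al. (2026) and Russo (2026) involve, respectively, a worst-state error and an occupancy ratio.

Third, the closest coverage result is Theorem 8 of Liu (2026). For the *KL-regularized optimum* at temperature $\lambda$, it gives $\mathbb P^{\pi_0}(E)\ge e^{-2.75B/\lambda}\,\mathbb P^{\pi^\star}(E)^{1+6B/\lambda}$ for every trajectory event $E$. Its proof telescopes the soft Bellman equation, and the term $6B/\lambda$ is shown to be of the right order for $\lambda\ge B$. We treat a different class of targets, defined by inequality (2) alone, and determine its exact exponent. Our overflow is also proportional to the gain when $\epsilon=0$, which is what yields (8).

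### 3.5 EXAMPLES OF TARGET RATIOS

Assumption 1 holds with $\epsilon=0$ whenever $\rho^\star(s,\cdot)$ is a nondecreasing, $\nu$-Lipschitz function of $A_0(s,\cdot)$ at each state (Appendix A.1). Table 1 lists examples.

Table 1: Targets satisfying Assumption 1. Here $f(x)=\mathrm{clip}(x,-\frac12,\frac12)$, $\bar\epsilon$ is a step size, and $\bar\sigma^2=\mathbb E_{d_{\pi_0}}[\sigma^2]$ is the batch variance.

| Target | Ratio $\rho^\star$ | $(\nu,\epsilon)$ |
|---|---|---|
| Per-state FIRL target | $1+\epsilon g$ | $(0,\epsilon)$ |
| Batch-normalized clipped-linear | $1+f(\bar\epsilon A_0/\bar\sigma)-\mathbb E_{\pi_0}f(\bar\epsilon A_0/\bar\sigma)$ | $(\bar\epsilon/\bar\sigma,0)$ |
| Bounded ratio (Ao et al., 2026) | $1+\bar\epsilon\tanh\frac{A_0-b(s)}{2\lambda}$, with $b(s)$ normalizing | $(\bar\epsilon/(2\lambda),0)$ |
| Exponential, when $\rho^\star\le c$ | $e^{A_0/\lambda}/Z(s)$ | $(c/\lambda,0)$ |

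### 3.6 PRACTICAL ALGORITHMS

In practice the target is built from an estimate $\hat A$. Suppose $\mathbb E_{a\sim\pi_0}\hat A=0$ and $|\hat A|\le B$. For any $\alpha>0$, such as a step size divided by a batch standard deviation, let

$$\hat\pi=\big(1+f(\alpha\hat A)-\mathbb E_{\pi_0}f(\alpha\hat A)\big)\pi_0 .$$

Define the estimated gain $\hat G(s)=\mathbb E_{\hat\pi}\hat A$, the fitting error $\hat h(s)^2=\sum_a(\sqrt{\hat\pi}-\sqrt{\pi_\theta})^2$, and the critic error $\xi(s)^2=\mathbb E_{\pi_0}(\hat A-A_0)^2$. The target $\hat\pi$ need not satisfy Assumption 1.

**Corollary 2** (Certificate under the behavior distribution)**.** *With $\beta=\alpha B+3$, every policy $\pi_\theta$ satisfies*

$$\frac{\eta(\pi_\theta)-\eta(\pi_0)}H\ \ge\ \mathbb E_{d_{\pi_0}}\Big[\frac{\hat G}{2\beta^3}-\frac{105\,\beta^4e^\beta}{\alpha}\big(\hat h^2+\alpha^2\beta^2\xi^2\big)\Big]. \tag{9}$$

The gain in (9) is measured under $d_{\pi_0}$, whereas FIRL measures it under $d_{\pi^\star}$. Moreover $\alpha\hat G\ge\chi^2(\hat\pi\|\pi_0)\ge\mathrm{KL}(\hat\pi\|\pi_0)$, the KL loss before training. With an exact critic, it therefore suffices to reduce the average KL loss by a factor that depends only on $\alpha B$.

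## 4 WORST-CASE INSTANCES

We ask three questions. **(Q1)** Can the exponent in (7) be raised? **(Q2)** Can the coefficient in (8) be lowered? **(Q3)** Does the FIRL inequality already hold under batch normalization? We use the loss $\mathcal L=\frac B2\sum_a|\pi^\star-\pi_\theta|$, which is certified with $C_{\mathcal L}=1$.

**Theorem 2** (Sharpness)**.** *Fix $B>0$. All instances below are discounted.*

*(i) Let $\nu,\kappa\ge0$ be not both zero, and let $b>1/\beta_\star$. There are a discount $\gamma$ and a sequence of instances satisfying Assumption 1, with $\epsilon^2=\kappa(1-\gamma)/\gamma$, along which*

$$\langle\mathcal L\rangle\to0\qquad\text{and}\qquad\frac{\eta(\pi^\star)-\eta(\pi_\theta)}{\langle\mathcal L\rangle^{b}}\to\infty .$$

*(ii) Let $\epsilon=0$, $\nu B=\beta\ge2$ and $\delta\in(0,1]$. If $\eta(\pi_\theta)-\eta(\pi_0)\ge(1-\delta)\Delta-M'\langle\mathcal L\rangle$ in all instances satisfying Assumption 1, then $M'\ge e^\beta\delta^{1-\beta}/(e\beta)$.*

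*(iii) Let $\gamma=0.9$ and $\bar\epsilon^2=0.08$, so that $\gamma(1+\bar\epsilon^2)<1$. There are an MDP, a batch-normalized target $\rho^\star=1+\bar\epsilon A_0/\bar\sigma$, and a sequence of policies $\pi_\theta\ll\pi_0$ along which*

$$\frac{\eta(\pi^\star)-\eta(\pi_\theta)}{\mathbb E_{d_{\pi_0}}[\mathcal L]+\sqrt{\mathbb E_{d_{\pi_0}}[\mathcal L^2]}}\to\infty .$$

Part (i) shows that (3) gives the exact trade-off between the two terms of the trust region. Part (iii) shows that no change of constant extends the FIRL inequality to batch normalization, even under its step-size condition.

## 5 CONCLUSION

Letting the trust region grow with the local gain gives one improvement theorem for per-state and batch normalization, valid at every step size. Its exponent is optimal, and it yields a certificate under the behavior distribution that tolerates critic error.

**Limitations and future work.** The coefficients grow exponentially in $\beta$, as Theorem 2(ii) shows they must. Batch normalization gives $\nu B\ge2\bar\epsilon\sqrt H$, so the certificates are numerically conservative at long horizons. Sharpness is uniform over discounts and over the class (2), and a fixed discount or a particular clipping rule may allow better bounds. Targets are still centered per state, and we do not treat sampling error.

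# A APPENDIX

Expectations are under $\pi_0$ unless marked otherwise, and $\mathbb E_t$ conditions on the history through $s_t$. Since $\mathbb E\tau<\infty$, every bounded adapted process satisfies $\mathbb EY_\tau-\mathbb EY_0=\langle\mathbb E_tY_{t+1}-Y_t\rangle$. We refer to this identity as *telescoping*.

In the discounted setting, $\tau$ is independent of the unstopped trajectory, with $\mathbb P(\tau>t)=\gamma^t$ and $\mathbb P(\tau=t)=(1-\gamma)\gamma^{t-1}$ for $t\ge1$. Hence, for any $u\ge0$ with $u(1)=0$,

$$\langle u(w)\rangle=(H-1)\,\mathbb E\,u(w_\tau), \tag{10}$$

and the same holds for $W$.

### A.1 CONDITIONS FOR THE TARGET RATIOS

Fix a state at which $\rho^\star$ is a nondecreasing $\nu$-Lipschitz function of $A_0$. Let $(\rho,A)$ and $(\rho',A')$ be the ratios and advantages of two independent actions from $\pi_0$. Then $(\rho-\rho')^2\le\nu(\rho-\rho')(A-A')$, and the product $(\rho-\rho')(A-A')$ is nonnegative. Since $\mathrm{Var}(\rho)=\chi^2$ and $\mathrm{Cov}(\rho,A)=G$, taking expectations gives $\chi^2\le\nu G$ and $G\ge0$.

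### A.2 PROOF OF LEMMA 1 AND THE OVERFLOW BOUND

*Proof of Lemma 1.* Let $\Gamma=V_\star-V_\theta\le B$. Then $\Gamma(s_\tau)=0$ and $\Gamma(s_t)=D(s_t)+\mathbb E_t[\rho_t\Gamma(s_{t+1})]$. Multiplying by $w_t$ and using $w_t\rho_t=w_{t+1}+o_t$ gives

$$w_t\Gamma(s_t)\le w_tD(s_t)+\mathbb E_t[w_{t+1}\Gamma(s_{t+1})]+B\,\mathbb E_to_t .$$

Telescoping proves the claim. □

The next lemma is the main step. Its proof follows the special-function method of Burkholder (1984). In continuous time, the related qualitative fact is the reverse Hölder inequality for stochastic exponentials of BMO martingales (Kazamaki, 1994).

**Lemma 2** (Overflow bound)**.** *In the setting of Theorem 1, let $\psi(x)=\min\{\delta x^{1/(\beta-1)},1\}$. Then*

$$T\le\frac{\delta K}\beta,\qquad\text{and, if }\zeta>0,\qquad\langle w\,\psi(w)\,\chi^2\rangle\le\frac{\delta K}\zeta .$$

*Proof.* Put $p=\beta/(\beta-1)\in(1,2]$ and $M_1=\delta^{1-\beta}\ge1$. Thus $\psi(x)=\delta x^{p-1}$ on $[0,M_1]$, and $M=e^\beta M_1$. Fix $\mu\ge1$ with $\mu(1-\zeta)\le1$. By (3),

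$$\beta-\mu\nu B\ \ge\ \mu p\kappa\ \ge\ 0. \tag{11}$$

For $x\ge0$ and $v\in[0,B]$, define

$$\varphi(x)=\int_1^x(\psi(y)-\delta)\,dy,\qquad F(x)=\beta\varphi(x)+\int_0^x\log_+\frac y{M_1}\,dy,\qquad U(x,v)=F(x)-\mu\nu\,v\,\varphi(x).$$

Since $\psi$ is nondecreasing and $\psi(1)=\delta$, the function $\varphi$ is convex and nonnegative. Also $U(1,v)=0$, and (11) gives $U(x,v)\ge\mu p\kappa\,\varphi(x)$.

*Step 1 (Taylor remainder).* The derivative $F'$ is absolutely continuous on bounded intervals. We have $F''(x)=p\delta x^{p-2}$ for $x<M_1$ and $F''(x)=1/x$ for $x>M_1$. At $M_1$ it drops from $p/M_1$ to $1/M_1$, so $F''$ is nonincreasing. On both pieces $xF''(x)=(x\psi(x))'$. Therefore, for $x>0$ and $\rho\ge0$,

$$\begin{aligned}F(x\rho)-F(x)-x(\rho-1)F'(x)&=x^2(\rho-1)^2\int_0^1(1-z)F''\big(x(1-z+z\rho)\big)\,dz\\&\le x^2(\rho-1)^2\int_0^1(1-z)F''\big(x(1-z)\big)\,dz\\&=(\rho-1)^2\int_0^xyF''(y)\,dy=(\rho-1)^2x\psi(x).\end{aligned}$$

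Subtracting the convex function $\mu\nu v\varphi$ can only decrease the remainder, so

$$U(x\rho,v)\le U(x,v)+x(\rho-1)\big[F'(x)-\mu\nu v(\psi(x)-\delta)\big]+(\rho-1)^2x\psi(x). \tag{12}$$

This also holds at $x=0$.

*Step 2 (one-step drift).* Apply (12) with $x=w_t$, $\rho=\rho_t$ and $v=V_0(s_{t+1})$. The function $U$ is affine in $v$, and

$$\mathbb E_tV_0(s_{t+1})=V_0(s_t),\qquad\mathbb E_t[\rho_t-1]=0,\qquad\mathbb E_t[(\rho_t-1)V_0(s_{t+1})]=G(s_t).$$

Hence, with $G$ and $\chi$ evaluated at $s_t$,

$$\mathbb E_tU\big(w_t\rho_t,V_0(s_{t+1})\big)\le U\big(w_t,V_0(s_t)\big)+\mu\delta\nu\,w_tG+w_t\psi(w_t)\big(\chi^2-\mu\nu G\big).$$

Assumption 1 gives $\chi^2-\mu\nu G\le\mu\epsilon^2-(\mu-1)\chi^2$.

*Step 3 (the cap).* For $x\ge M$,

$$\partial_xU(x,v)=(\beta-\mu\nu v)(1-\delta)+\log(x/M_1)\ge\beta .$$

Thus $U(w_t\rho_t,v)\ge U(w_{t+1},v)+\beta o_t$. Telescope the bounded process $U(w_t,V_0(s_t))$. Since $w\le W$ and $G\ge0$, we have $\langle wG\rangle\le\Delta$, and so

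$$\mu p\kappa\,\mathbb E\varphi(w_\tau)+\beta T+(\mu-1)\langle w\psi(w)\chi^2\rangle\ \le\ \mu\delta\nu\Delta+\mu\epsilon^2\langle w\psi(w)\rangle. \tag{13}$$

*Step 4 (the fixed part of the radius).* Suppose $\epsilon>0$, so the setting is discounted. From $(x\psi)'\le p\psi$ and $\int_0^1\psi=\delta/p$,

$$x\psi(x)\le p\int_0^x\psi=p\varphi(x)+p\delta(x-1)+\delta .$$

Now $\langle w-1\rangle\le\langle W-1\rangle=0$, so (10) gives

$$\epsilon^2\langle w\psi(w)\rangle\le p\kappa\,\mathbb E\varphi(w_\tau)+\delta H\epsilon^2 .$$

This inequality is trivial when $\epsilon=0$. Substituting it into (13) cancels the $\varphi$ terms and leaves

$$\beta T+(\mu-1)\langle w\psi(w)\chi^2\rangle\le\mu\delta K .$$

Taking $\mu=1$ proves the first claim. Dividing by $\mu-1$ and letting $\mu\uparrow1/(1-\zeta)$ proves the second. □

### A.3 PROOF OF THEOREM 1

**Part (a).** Since $0\le w\le M$ and $\mathcal L\ge0$, we have $\langle wD\rangle\le MC_{\mathcal L}\langle\mathcal L\rangle$. Lemmas 1 and 2 give (4). □

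**Part (b).** We use a weighted version of the total-variance argument (Azar et al., 2013; Foster et al., 2024). Rescale rewards so that $B=1$, which leaves $\nu B$ and $K$ unchanged. Write

$$J=\langle w|D|\rangle,\qquad\mathcal E=\langle w^2\chi^2\rangle,\qquad\Lambda=\langle h^2\rangle,\qquad k=\delta K/\beta .$$

All four are finite. The function $\psi$ is concave with $\psi(0)=0$ and $\psi(M)=1$, so $x\le M\psi(x)$ on $[0,M]$. Lemma 2 therefore gives

$$T\le k,\qquad\mathcal E\le M\beta k/\zeta. \tag{14}$$

*Step 1 (one state).* Fix a history with state $s$ and weight $w$, and write $\rho=\rho^\star(s,\cdot)$. Put

$$m=\mathbb E_{\pi^\star}Q_\theta,\qquad u=\sqrt{\pi^\star}-\sqrt{\pi_\theta},\qquad N=w(\rho Q_\theta-m)-A_0,\qquad n^2=\mathbb E_{\pi_0}N^2 .$$

Since $\pi^\star-\pi_\theta=2u\sqrt{\pi^\star}-u^2$,

$$wD=2\sum_au\sqrt{\pi_0}\;w\sqrt\rho\,(Q_\theta-m)-w\sum_au^2(Q_\theta-m).$$

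Expanding the product shows that

$$w\sqrt\rho\,(Q_\theta-m)=A_0+N-w(\sqrt\rho-1)(\sqrt\rho\,Q_\theta+m).$$

The last term has absolute value at most $w|\rho-1|$, because $Q_\theta,m\in[0,1]$. Cauchy–Schwarz over actions gives $w|D|\le2\mathcal L_A+2h(n+w\chi)+Mh^2$. Cauchy–Schwarz along the trajectory then gives

$$J\le2\langle\mathcal L_A\rangle+2\sqrt\Lambda\Big(\sqrt{\langle n^2\rangle}+\sqrt{\mathcal E}\Big)+M\Lambda. \tag{15}$$

*Step 2 (total variance).* Let $X_t=w_tV_\theta(s_t)-V_0(s_t)$, so that $|X_t|\le M$. Let

$$X'_{t+1}=w_t\rho_tV_\theta(s_{t+1})-V_0(s_{t+1})=X_{t+1}+o_tV_\theta(s_{t+1}).$$

Then $\mathbb E_tX'_{t+1}=X_t+w_tD(s_t)$. Conditioning also on $a_t$ changes this mean by $N(a_t)$, so the conditional variance of $X'_{t+1}$ is at least $n_t^2$. Hence

$$\mathbb E_t(X'_{t+1})^2\ge n_t^2+X_t^2-2Mw_t|D(s_t)| .$$

Since $w_t\le M$, we have $o_t\le w_t|\rho_t-1|$, and therefore

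$$\mathbb E_t(X'_{t+1})^2\le\mathbb E_tX_{t+1}^2+2M\,\mathbb E_to_t+w_t^2\chi(s_t)^2 .$$

Telescoping yields $\langle n^2\rangle\le\mathbb EX_\tau^2+\mathcal E+2M(J+T)$.

At termination $X_\tau=(w_\tau-1)R$. Capping cannot increase the distance to $1$, so $\mathbb E_t(w_{t+1}-1)^2\le(w_t-1)^2+w_t^2\chi(s_t)^2$. Telescoping again gives $\mathbb EX_\tau^2\le\mathcal E$, and thus

$$\langle n^2\rangle\le2\mathcal E+2M(J+T). \tag{16}$$

*Step 3 (solving for $J$).* By (14), (16) and $\beta/\zeta\ge2$,

$$\Big(\sqrt{\langle n^2\rangle}+\sqrt{\mathcal E}\Big)^2\le\tfrac32\langle n^2\rangle+3\mathcal E\le3MJ+\frac{15M\beta k}{2\zeta}.$$

Insert this into (15), split the square root, and apply $2\sqrt{xy}\le x+y$ to each part:

$$J\le2\langle\mathcal L_A\rangle+\Big(\frac J2+6M\Lambda\Big)+\Big(\frac k{2\beta}+\frac{15\beta^2M\Lambda}\zeta\Big)+M\Lambda .$$

Since $7\le2\beta^2/\zeta$, we obtain $J\le4\langle\mathcal L_A\rangle+k/\beta+34\beta^2M\Lambda/\zeta$. Lemma 1 now gives

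$$\eta(\pi^\star)-\eta(\pi_\theta)\le4\langle\mathcal L_A\rangle+\Big(1+\frac1\beta\Big)\frac{\delta K}\beta+\frac{34\beta^2M\Lambda}\zeta. \tag{17}$$

Apply (17) with $\delta/(1+1/\beta)$ in place of $\delta$. This multiplies $M$ by $(1+1/\beta)^{\beta-1}\le e$, and $34e<100$. □

**Part (c).** Take $\beta=2$, so that $\zeta=1-\nu B/2-\kappa>0$. Lemma 2 reads $\langle w\min\{w,1/\delta\}\chi^2\rangle\le K/\zeta$. On each finite trajectory, $w_t=W_t\le1/\delta$ for all sufficiently small $\delta$. Fatou's lemma gives $\langle W^2\chi^2\rangle\le K/\zeta$.

Next, $\mathbb E_t(W_{t+1}-1)^2=(W_t-1)^2+W_t^2\chi(s_t)^2$. Summing up to time $\min\{\tau,j\}$ and applying Fatou's lemma as $j\to\infty$ gives $\mathbb E(W_\tau-1)^2\le K/\zeta$. By (10),

$$\langle(W-1)^2\rangle\le\gamma HK/\zeta=HC^2. \tag{18}$$

Finally, (1) and Cauchy–Schwarz give

$$\eta(\pi^\star)-\eta(\pi_\theta)\le C_{\mathcal L}\langle W\mathcal L\rangle\le C_{\mathcal L}\Big(\langle\mathcal L\rangle+\sqrt{\langle(W-1)^2\rangle\langle\mathcal L^2\rangle}\Big).$$

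Using (18) and dividing by $H$ proves (6). As in FIRL, this part uses certification only through the first inequality of the last display. □

**Proof of Corollary 1.** By (4), the gap is at most $\delta S+e^\beta\delta^{1-\beta}\ell$. If $0<e^\beta\ell<S$, choose $\delta=e(\ell/S)^{1/\beta}$, which makes the two terms equal. If $e^\beta\ell\ge S$, choose $\delta=1$. If $\ell=0$, let $\delta\to0$. This proves (7). When $\epsilon=0$, we have $S=(\nu B/\beta)\Delta\le\Delta$, which gives (8). □

### A.4 PROOF OF COROLLARY 2

The process $V_0(s_t)$ is a martingale ending at $R\in[0,B]$. Its increment at $s_t$ has conditional variance at least $\sigma(s_t)^2$. Hence

$$\mathbb E_t\sum_{t\le j<\tau}\sigma(s_j)^2\le B^2/4. \tag{19}$$

We first move the gain to the behavior distribution.

**Lemma 3** (Gain under the behavior distribution)**.** *If Assumption 1 holds with $\epsilon=0$, then $\langle G\rangle\le(1+\nu B)^2\Delta$.*

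*Proof.* From $G^2\le\chi^2\sigma^2\le\nu G\sigma^2$ we get $G\le\nu\sigma^2$. Let $Z=\sum_{t<\tau}G(s_t)$. By (19),

$$\mathbb EZ^2\le2\,\mathbb E\sum_{t<\tau}G(s_t)\sum_{t\le j<\tau}G(s_j)\le\tfrac12\nu B^2\langle G\rangle .$$

For $x\ge0$ we have $(1-x)_+^2\le2(x\log x-x+1)$. Together with $\mathbb EW_\tau=1$, the KL chain rule and $\mathrm{KL}\le\chi^2$, this gives

$$\mathbb E(1-W_\tau)_+^2\le2\,\mathbb E[W_\tau\log W_\tau]\le2\langle W\chi^2\rangle\le2\nu\Delta .$$

Since $Z\ge0$, Cauchy–Schwarz yields $\langle G\rangle-\Delta=\mathbb E[(1-W_\tau)Z]\le\nu B\sqrt{\Delta\langle G\rangle}$. If $\langle G\rangle\le\Delta$, there is nothing to prove. Otherwise $\langle G\rangle\le(1+\nu B)\sqrt{\Delta\langle G\rangle}$, and the claim follows. □

*Proof of Corollary 2.* Let $\hat\chi^2=\chi^2(\hat\pi\|\pi_0)$ and $\tilde G=\mathbb E_{\hat\pi}A_0$. At every state,

$$\hat\chi^2\le\alpha\hat G,\qquad\hat G\le\tilde G+\hat\chi\,\xi,\qquad\mathbb E_{\pi_0}\hat A^2\le\frac{2\beta}\alpha\hat G. \tag{20}$$

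The first inequality is Appendix A.1 applied to $\hat A$, and the second is Cauchy–Schwarz. The third follows from $\hat G=\mathbb E_{\pi_0}[\hat Af(\alpha\hat A)]\ge\min\{\alpha,\frac1{2B}\}\,\mathbb E_{\pi_0}\hat A^2$.

*Step 1 (repairing the target).* Let $\nu=\alpha\beta/(\beta-1)$, and call a state *good* if $\hat\chi^2\le\nu\tilde G$. Define $\pi^\star=\hat\pi$ at good states and $\pi^\star=\pi_0$ elsewhere. This target satisfies Assumption 1 with $\epsilon=0$. Since $\nu B=\beta(\beta-3)/(\beta-1)\le\beta-2$, the exponent $\beta$ is admissible with $\zeta\ge2/\beta$.

At a good state, (20) gives $\hat G\le G+\xi\sqrt{\alpha\hat G}$, so $\hat G\le2G+\alpha\xi^2$. At any other state,

$$\hat\chi^2\le\alpha\hat G\le(1-1/\beta)\hat\chi^2+\alpha\hat\chi\xi .$$

Comparing the outer terms gives $\hat\chi\le\alpha\beta\xi$, and substituting this back gives $\hat G\le\alpha\beta^2\xi^2$. The Hellinger distance between $\pi_0$ and $\hat\pi$ is at most $\hat\chi$. Thus, at all states,

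$$\hat G\le2G+\alpha\beta^2\xi^2,\qquad h^2\le2\hat h^2+2\alpha^2\beta^2\xi^2,\qquad\sigma^2\le\frac{4\beta}\alpha\hat G+2\xi^2. \tag{21}$$

*Step 2 (applying the theorem).* Use (5) with $\delta=1$. By Lemma 3 and (21), its first two terms sum to

$$\zeta\Delta\ge\frac{2\langle G\rangle}{\beta^3}\ge\frac{\langle\hat G\rangle}{\beta^3}-\frac\alpha\beta\langle\xi^2\rangle .$$

For the third term,

$$4\langle\mathcal L_A\rangle\le4\sqrt{\langle\sigma^2\rangle\langle h^2\rangle}\le\frac{\alpha\langle\sigma^2\rangle}{8\beta^4}+\frac{32\beta^4}\alpha\langle h^2\rangle\le\frac{\langle\hat G\rangle}{2\beta^3}+\frac{\alpha\langle\xi^2\rangle}{4\beta^4}+\frac{32\beta^4}\alpha\langle h^2\rangle .$$

The fourth term is at most $50\beta^4e^\beta\langle h^2\rangle/\alpha$, because $B\le\beta/\alpha$. Since $32\le2e^\beta$,

$$\eta(\pi_\theta)-\eta(\pi_0)\ge\frac{\langle\hat G\rangle}{2\beta^3}-\alpha\langle\xi^2\rangle-\frac{52\beta^4e^\beta}\alpha\langle h^2\rangle .$$

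Substituting the bound on $h^2$ from (21) and dividing by $H$ gives (9). □

### A.5 PROOF OF THEOREM 2

An action *pays* $v$ if it gives reward $(1-\gamma)v$ and leads to an absorbing state with the same reward. A *trap* is a state with two actions, paying $B$ and $0$, where $\pi_0$ and $\pi^\star$ take the first and $\pi_\theta$ takes the second. Thus $\mathcal L=B$ at a trap. Unless stated otherwise, $\pi_\theta=\pi^\star$ at all other states.

**The chain.** Liu (2026) uses a related chain for the KL-regularized optimum. Fix $\beta\ge2$ and let $y=(\beta-1)(1-\gamma)$. The states are $0,1,2,\dots$, starting from $0$. The action *continue* gives reward $(1-\gamma)B$ and moves to the next state. The action *quit* pays $0$. The behavior policy continues with probability $1/(1+y)$, and the target always continues.

The Bellman equation $(1+y)V_0=(1-\gamma)B+\gamma V_0$ gives $V_0=B/\beta$. The two advantages are $yB/\beta$ and $-B/\beta$. At every chain state, therefore,

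$$\rho^\star=1+\frac\beta BA_0,\qquad\chi^2=y,\qquad G=\frac{yB}\beta,\qquad V_\star=B. \tag{22}$$

If $\pi_\theta$ quits at state $n$, then

$$\eta(\pi^\star)-\eta(\pi_\theta)=B\gamma^n,\qquad\langle\mathcal L\rangle=B\Big(\frac\gamma{1+y}\Big)^n. \tag{23}$$

**Part (i).** Suppose first that $\beta_\star>2$, and use the chain with $\beta=\beta_\star$. Then $\zeta=0$, so

$$\chi^2-\nu G=y\Big(1-\frac{\nu B}\beta\Big)=\frac{y\kappa}{\beta-1}=\gamma\epsilon^2\le\epsilon^2,$$

and Assumption 1 holds. As $\gamma\to1$, the ratio $\log\frac1\gamma\big/\log\frac{1+y}\gamma$ tends to $1/\beta<b$. Fix $\gamma$ for which this ratio is below $b$, and let $n\to\infty$ in (23).

Now suppose $\beta_\star=2$, and fix any $\gamma$. The initial state has three actions. The first pays $B$, the second pays $0$, and the third gives reward $(1-\gamma)B$ and leads to a trap. For $x\in(0,\frac14]$, set

$$\pi_0=\big(\tfrac12-x,\ \tfrac12,\ x\big),\qquad\pi^\star=\pi_0+c\,\big(1-\sqrt x,\ -1,\ \sqrt x\big).$$

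Then $G=cB$ and $\chi^2\le7c^2$. Since $\nu$ and $\epsilon$ are not both zero, some fixed $c\in(0,\frac12]$ satisfies $7c^2\le\nu cB+\epsilon^2$. The gap is $\gamma B(x+c\sqrt x)$, while $\langle\mathcal L\rangle=\gamma Bx$. Let $x\to0$. □

**Part (ii).** Keep the chain states $0,\dots,n-1$ and replace the rest by a ramp with states $j=0,\dots,m$, the last of which is a trap. Put $z=(\beta-1)/m$ and $v_j=(1+jz)B/\beta$, so that $v_0=B/\beta$ and $v_m=B$.

At ramp state $j<m$, *continue* gives reward $(1-\gamma)v_{j+1}$ and moves on, and *quit* pays $v_j-B/\beta$. The behavior policy continues with probability $1/(1+z)$, and the target always continues. The policy $\pi_\theta$ differs from the target only at the trap.

Backward induction gives $V_0=v_j$ on the ramp, so the values of $\pi_0$ on the chain are unchanged. At all chain states and all ramp states before the trap, $\rho^\star=1+\nu A_0$, and hence $\chi^2=\nu G$. Thus Assumption 1 holds. Moreover,

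$$\eta(\pi^\star)-\eta(\pi_\theta)=B\gamma^{n+m},\qquad\langle\mathcal L\rangle=B\gamma^{n+m}(1+y)^{-n}(1+z)^{-m}.$$

Fix $m$, and let $\gamma\to1$ with $n=\lfloor\log(1/\delta)/(1-\gamma)\rfloor$. Then $\gamma^n\to\delta$, $(1+y)^{-n}\to\delta^{\beta-1}$ and $\Delta\to B(1-1/\beta)$. The assumed inequality says that the gap is at most $\delta\Delta+M'\langle\mathcal L\rangle$. In the limit,

$$\delta\le\delta(1-1/\beta)+M'\delta^\beta(1+z)^{-m}.$$

Hence $M'\ge\delta^{1-\beta}(1+z)^m/\beta$. As $m\to\infty$, $(1+z)^m\to e^{\beta-1}$. □

**Part (iii).** Use the chain with $\beta=3$ and $\gamma=0.9$, so that $y=0.2$ and $\gamma/(1+y)=0.75$. The chain states have total $d_{\pi_0}$-mass $0.1/0.25=0.4$. By (22),

$$(3/B)^2\bar\sigma^2=\mathbb E_{d_{\pi_0}}[\chi^2]=0.08=\bar\epsilon^2,$$

so $\rho^\star=1+\bar\epsilon A_0/\bar\sigma$. When $\pi_\theta$ quits at state $n$, the gap is $0.9^nB$, while

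$$\mathbb E_{d_{\pi_0}}[\mathcal L]=0.1\cdot0.75^nB,\qquad\mathbb E_{d_{\pi_0}}[\mathcal L^2]=0.1\cdot0.75^nB^2 .$$

Since $0.9>\sqrt{0.75}$, the ratio diverges as $n\to\infty$. □
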